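\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dz}{dz}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}

\title{Convergence beyond 2-contraction in Lurie systems, with an exact gain condition for networks with a common decay rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a time-invariant 2-contractive system all bounded solutions converge, even when there are many equilibria. We derive a criterion that gives the same conclusion for Lurie systems that need not be 2-contractive. The linear part has no imaginary eigenvalues, and the nonlinearity is time-invariant and Lipschitz. It may be multivariable and need not be a gradient. The criterion consists of a condition on the static loop and a frequency inequality of Popov type.
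We apply it to the network $\dot x=-\alpha x+W_1f(W_2x)+v$ with $\alpha>0$. Let $\sigma_1\ge\sigma_2$ be the two largest singular values of $W_2W_1$. We prove that all bounded solutions converge, for every $f$ that is 1-Lipschitz in the Euclidean norm, if and only if $\sigma_1\sigma_2<\alpha^2$ or $\sigma_1\le\alpha$. In contrast, 2-contraction for all such $f$ requires $\sigma_1+\sigma_2<2\alpha$. The constant $\alpha^2$ cannot be increased even for Hopfield networks with $\tanh$ activations. For networks of identical units made of two first-order lags with unit static gain, $\sigma_1\sigma_2<56/57$ suffices, while $\sigma_1\sigma_2>1$ permits oscillations.
\end{abstract}

\section{Introduction}

Let the linear time-invariant (LTI) system
\[
\dot x=Ax+Bu,\qquad y=Cx,
\]
where $x\in\R^n$, $u\in\R^m$ and $y\in\R^q$, be controlled by the static feedback $u=-\Phi(y)$. This gives the Lurie system
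\begin{equation}\label{eq:lurie}
\dot x=g(x):=Ax-B\Phi(Cx).
\end{equation}
Models of memory and decision making often have this form and are meant to have several equilibria. The natural global property is then the following one. We call a system \emph{non-oscillatory} if every solution that is bounded on $[0,\infty)$ converges to an equilibrium.

The classical route to this property uses energy. If $\Phi$ is scalar, or is a gradient, its integral can be included in a Lyapunov function. This leads to Popov-type criteria for systems with many equilibria \citep{YLG} and to the convergence of symmetric neural networks \citep{CG}. A general multivariable nonlinearity has no potential, and this is a known obstacle to multiplier methods \citep{SK}.

A second route uses contraction of areas \citep{Smith,Muldowney,LM95}, now called 2-contraction \citep{WKM}. It requires no symmetry. \citet{OOM} gave a Riccati-type condition for $k$-contraction of \eqref{eq:lurie}. They also suggested looking for a link with transfer functions, as in the circle and Popov criteria. For the network
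\begin{equation}\label{eq:net}
\dot x=-\alpha x+W_1f(W_2x)+v,\qquad\alpha>0,
\end{equation}
with $f$ a 1-Lipschitz $C^1$ map, their result gives non-oscillation when
\begin{equation}\label{eq:old}
\sigma_1^2(W_1)\sigma_1^2(W_2)+\sigma_2^2(W_1)\sigma_2^2(W_2)<2\alpha^2 .
\end{equation}
Later work treats state-dependent metrics \citep{OSM}, small-gain conditions on the second compound system \citep{AMIT}, trainable networks \citep{RTG}, and frequency conditions for compound delay equations \citep{AR}. These works all obtain convergence from contraction of areas. \citet{Anikushin} replaces this hypothesis by topological conditions on the attractor, and notes that in practice its dimension is still estimated through area contraction. Dominance theory \citep{FS,MFS} uses instead a uniform spectral gap of the Jacobian. No such gap exists in \eqref{eq:net} where $f$ saturates.

Area contraction has an intrinsic limit. Let $\sigma_1\ge\sigma_2$ be the two largest singular values of $W:=W_2W_1$. For a suitable linear 1-Lipschitz $f$, the Jacobian of \eqref{eq:net} has the eigenvalues $\sigma_1-\alpha$ and $\sigma_2-\alpha$. So 2-contraction for all 1-Lipschitz $f$ requires $\sigma_1+\sigma_2<2\alpha$, whatever metric is used. But the obstruction may be only a strongly unstable saddle, which need not produce an oscillation.

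Here we determine the true threshold. Theorem~\ref{thm:net} shows that, apart from the non-expansive case $\sigma_1\le\alpha$, the network \eqref{eq:net} is non-oscillatory for every 1-Lipschitz $f$ if and only if
\begin{equation}\label{eq:new}
\|W^{(2)}\|=\sigma_1\sigma_2<\alpha^2,
\end{equation}
where $W^{(2)}$ is the second multiplicative compound. This is the second-order counterpart of the small-gain condition $\|W\|<\alpha$. It holds in every dimension and allows $\sigma_1$ to be arbitrarily large.

The sufficiency of \eqref{eq:new} follows from a criterion for general Lurie systems, Theorem~\ref{thm:main}, which joins the two routes. We require a strengthened form of 2-contraction for an auxiliary vector field built from the static loop, and not for the closed-loop dynamics. This field then has an approximate potential, which takes the place of the integral of $\Phi$ in a Popov-type argument.

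Throughout, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the induced matrix norm. Lipschitz constants refer to $|\cdot|$. Singular values $\sigma_i(\cdot)$, and eigenvalues $\lambda_i(\cdot)$ of symmetric matrices, are listed in decreasing order. For a single row or column we put $\sigma_2:=0$. The symbols $\prec$ and $\preceq$ denote the usual order on Hermitian matrices, and $X^*$ is the conjugate transpose of $X$. The Jacobian of a Lipschitz map $F$, which exists almost everywhere, is denoted by $J_F$.

Section~\ref{sec:prelim} collects the tools we need. The criterion is stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proof}. Section~\ref{sec:net} treats networks, and Section~\ref{sec:conc} lists some open questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Compounds and areas}

The matrix $X^{(2)}$ consists of the $2\times2$ minors of $X$. It satisfies $(XY)^{(2)}=X^{(2)}Y^{(2)}$ and $\|X^{(2)}\|=\sigma_1(X)\sigma_2(X)$. For $a,b\in\R^q$ write $a\wedge b:=[a\;\,b]^{(2)}$, so that $|a\wedge b|$ is the area of the parallelogram spanned by $a$ and $b$.

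Let $F:\R^q\to\R^q$ be differentiable at a point, with Jacobian $J$, and let $(e_1,e_2)$ be an orthonormal pair. The divergence and curl of $F$ on the oriented plane spanned by this pair are
\[
\dv:=e_1^TJe_1+e_2^TJe_2,\qquad \curl:=e_2^TJe_1-e_1^TJe_2 .
\]
Expanding the Gram determinant gives
\begin{equation}\label{eq:area}
|(I+\varepsilon J)e_1\wedge(I+\varepsilon J)e_2|=1+\varepsilon\dv+O(\varepsilon^2),
\end{equation}
where the constant depends only on a bound for $\|J\|$. For symmetric $S$, the maximum of $e_1^TSe_1+e_2^TSe_2$ over orthonormal pairs is $\lambda_1(S)+\lambda_2(S)$. The standard sufficient condition for 2-contraction of $\dot y=F(y)$ in the Euclidean norm is
\begin{equation}\label{eq:2con}
\lambda_1(J_F+J_F^T)+\lambda_2(J_F+J_F^T)\le-\eta<0 .
\end{equation}
It says that the divergence on every plane is uniformly negative.

\subsection{The Kalman--Yakubovich--Popov lemma}

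We use the strict version of this lemma, which needs no controllability assumption \citep[Thm.~1]{Rantzer}.

\begin{Lemma}\label{lem:kyp}
Let $A$ have no eigenvalues on the imaginary axis. Let $\Pi(\xi,w)$ be a real quadratic form on $\R^n\times\R^m$, extended to a Hermitian form. Suppose that $\Pi(0,w)>0$ and $\Pi((i\omega I-A)^{-1}Bw,w)>0$ for all $\omega\in\R$ and all complex $w\ne0$. Then there are a real symmetric matrix $H$ and $\varepsilon>0$ such that
\[
2\xi^TH(A\xi+Bw)-\Pi(\xi,w)\le-\varepsilon|\xi|^2\quad\text{for all real }\xi,w .
\]
\end{Lemma}

\section{Main result}\label{sec:main}

In this section and the next we assume that $A$ has no eigenvalues on the imaginary axis, that $\Phi:\R^q\to\R^m$ is 1-Lipschitz, and that $q\ge2$. Any other Lipschitz constant can be absorbed in $B$, and a zero row can be appended to $C$ if $q=1$.

\begin{Definition}
Let $0<\theta<\pi/2$. A globally Lipschitz map $F:\R^q\to\R^q$ has \emph{phase margin} $\theta$ if there is a continuous function $S(y)$, whose values are real symmetric matrices with $\lambda_1(S(y))+\lambda_2(S(y))<0$, such that
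\begin{equation}\label{eq:margin}
e^{i\theta}J_F(y)+e^{-i\theta}J_F^T(y)\preceq S(y)\quad\text{for almost all }y .
\end{equation}
\end{Definition}

In words, a 2-contraction inequality must survive multiplication of the Jacobian by $e^{i\theta}$.

Let $G(s):=C(sI-A)^{-1}B$. For a matrix $N\in\R^{q\times q}$, define
\begin{equation}\label{eq:FGamma}
F(y):=-N\bigl(y+G(0)\Phi(y)\bigr),\qquad \Gamma(s):=N\,\frac{G(0)-G(s)}{s}.
\end{equation}
The singularity of $\Gamma$ at $s=0$ is removable.

\begin{Theorem}\label{thm:main}
Suppose that there are $N\in\R^{q\times q}$, $\theta\in(0,\pi/2)$ and $\tau,\nu>0$ such that
\begin{enumerate}
\item[(i)] the map $F$ in \eqref{eq:FGamma} has phase margin $\theta$;
\item[(ii)] with $c:=\cos\theta$, $G=G(i\omega)$ and $\Gamma=\Gamma(i\omega)$,
\begin{equation}\label{eq:freq}
G^*\Gamma+\Gamma^*G-c\,\bigl(\tau G^*G+\tau^{-1}\Gamma^*\Gamma\bigr)+\nu\,(I-G^*G)\succ0\quad\text{for all }\omega\in\R .
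\end{equation}
\end{enumerate}
Then there are a locally Lipschitz function $U:\R^n\to\R$ and $\varepsilon>0$ such that every solution of \eqref{eq:lurie} satisfies
\begin{equation}\label{eq:lyap}
\tfrac{d}{dt}U(x(t))\le-\varepsilon|\dot x(t)|^2\quad\text{for almost all }t .
\end{equation}
Furthermore, every bounded solution of \eqref{eq:lurie} converges to an equilibrium.
\end{Theorem}

The proof is given in Section~\ref{sec:proof}. The equilibria need not be isolated. Condition (i) involves the LTI system only through $G(0)$, and condition (ii) does not involve $\Phi$. The following choice of $N$ makes (i) automatic, so that only a test on the transfer function remains.

\begin{Corollary}\label{cor:abs}
Let $\mu_1\ge\mu_2>0$ satisfy $\mu_j\ge\sigma_j(G(0))$ for $j=1,2$. Let $e$ be a unit left singular vector of $G(0)$ corresponding to $\sigma_1(G(0))$, and put
\begin{equation}\label{eq:M}
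M:=\mu_2I+(\mu_1-\mu_2)ee^T,\qquad c:=\frac{2\mu_1\mu_2}{\mu_1+\mu_2}.
\end{equation}
Suppose that $c<1$, and that \eqref{eq:freq} holds with this $c$, with $N=M^{-1}$, and with some $\tau,\nu>0$. Then \eqref{eq:lurie} is non-oscillatory for every 1-Lipschitz $\Phi$.
\end{Corollary}

\begin{proof}
Since $G(0)G(0)^T\preceq M^2$, we have $\|M^{-1}G(0)\|\le1$. Hence $J_F=-M^{-1}+\Delta(y)$ with $\|\Delta(y)\|\le1$, and \eqref{eq:margin} holds with $S=2I-2\cos\theta\,M^{-1}$. This matrix has $\lambda_1(S)+\lambda_2(S)=4(1-c^{-1}\cos\theta)$, so (i) holds whenever $c<\cos\theta<1$. The left side of \eqref{eq:freq} is continuous in $\omega$ and tends to $\nu I$ as $|\omega|\to\infty$. Thus \eqref{eq:freq} remains true when $c$ is replaced by a slightly larger number $\cos\theta$.
\end{proof}

\begin{Remark}
The last term in \eqref{eq:freq} is the usual small-gain term. For scalar $G$ and $N$, the first two terms add up to $-2NG(0)\operatorname{Im}G(i\omega)/\omega$, which is a Popov term divided by $\omega^2$. The term containing $c$ is the price of using a Popov multiplier when there is no exact potential.
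\end{Remark}

\begin{Remark}
Theorem~\ref{thm:main} covers every globally Lipschitz $C^1$ system $\dot x=g(x)$ that satisfies \eqref{eq:2con} after a linear change of coordinates. This is the property certified for $k=2$ by \citet[Thm.~1]{OOM}. Indeed, in those coordinates take $A=-I$, $C=N=I$, $B=bI$ and $\Phi(y)=-(y+g(y))/b$, with $b$ large. Then $F=g$ and $\Gamma=G$. If $\ell$ is a Lipschitz constant of $g$, then (i) holds for small $\theta$ with $S=\cos\theta\,(J_g+J_g^T)+2\ell\sin\theta\,I$. Condition (ii) holds with $\tau=1$ and $\nu=2-2c$.
\end{Remark}

\section{Proof of main result}\label{sec:proof}

The proof rests on the following auxiliary result. It provides a function $V$ whose gradient is $-F$ up to a relative error $\cos\theta$.

\begin{Lemma}\label{lem:pot}
Let $F$ have phase margin $\theta$, and let $c=\cos\theta$. Then there is a locally Lipschitz function $V:\R^q\to\R$ such that every Lipschitz path $\gamma:[t_0,t_1]\to\R^q$ satisfies
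\begin{equation}\label{eq:pot}
V(\gamma(t_1))-V(\gamma(t_0))\le\mathcal I(\gamma):=\int_{t_0}^{t_1}\bigl(c\,|F(\gamma)|\,|\dot\gamma|-F(\gamma)^T\dot\gamma\bigr)\,dt .
\end{equation}
\end{Lemma}

We will deform a spanning surface of nearly minimal area. This device comes from the higher-dimensional Bendixson criteria \citep{Smith,Muldowney,LM93}, where the boundary curve is invariant. Here the curve is arbitrary, and we compare the area that it sweeps out with the circulation of $F$. The final construction of $V$ is patterned on that of \citet{Rockafellar} for cyclically monotone maps.

\begin{proof}
We first show that $\mathcal I(\gamma)\ge0$ for every closed Lipschitz path $\gamma$. Evaluating \eqref{eq:margin} at the vector $e_1+ie_2$ gives
\begin{equation}\label{eq:divcurl}
\cos\theta\,\dv+\sin\theta\,\curl\le0
\end{equation}
at almost every point and on every oriented plane. This inequality is linear in $J_F$, so it is preserved by mollification. The mollified maps converge to $F$ uniformly. We may therefore assume in this step that $F$ is smooth, has a bounded Jacobian, and satisfies \eqref{eq:divcurl} everywhere.

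Parametrize $\gamma$ by the unit circle. Call a Lipschitz map $h$ from the closed unit disc to $\R^q$ a \emph{filling} if its boundary values are $\gamma$. Its area element is $dA=|\partial_1h\wedge\partial_2h|\,dz_1\,dz_2$. Let $a$ be the infimum of the areas of all fillings. It is finite, since the cone over $\gamma$ is a filling.

For small $\varepsilon>0$, choose a filling $h$ of area at most $a+\varepsilon^2$. Below, $\dv$ and $\curl$ are evaluated on the oriented tangent planes of $h$, which are defined $dA$-almost everywhere. The constants in $O(\cdot)$ depend only on $F$ and $\gamma$. By \eqref{eq:area}, the surface $h+\varepsilon F(h)$ has area at most
\[
a+\varepsilon\int\dv\,dA+O(\varepsilon^2).
\]
Its boundary is joined to $\gamma$ by the annulus $\gamma(t)+sF(\gamma(t))$, $0\le s\le\varepsilon$, whose area is
\[
\int_0^\varepsilon\oint\bigl|F(\gamma)\wedge(\dot\gamma+sJ_F(\gamma)\dot\gamma)\bigr|\,dt\,ds=\varepsilon\oint|F(\gamma)\wedge\dot\gamma|\,dt+O(\varepsilon^2).
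\]
The two surfaces together form a filling of $\gamma$, so their total area is at least $a$. Hence
\[
-\int\dv\,dA\le\oint|F(\gamma)\wedge\dot\gamma|\,dt+O(\varepsilon).
\]
Stokes' formula, which is valid for Lipschitz maps, gives $\oint F(\gamma)^T\dot\gamma\,dt=\int\curl\,dA$. Combining these two relations with \eqref{eq:divcurl}, and letting $\varepsilon\to0$, yields
\[
\sin\theta\oint F(\gamma)^T\dot\gamma\,dt\le\cos\theta\oint|F(\gamma)\wedge\dot\gamma|\,dt .
\]
Let $\varphi(t)\in[0,\pi]$ be the angle between $F(\gamma)$ and $\dot\gamma$, with $\varphi:=0$ if either vector vanishes. The last inequality reads $\oint|F(\gamma)||\dot\gamma|\sin(\theta-\varphi)\,dt\le0$. Also,
\[
\cos\varphi=\cos\theta\cos(\theta-\varphi)+\sin\theta\sin(\theta-\varphi)\le c+\sin\theta\sin(\theta-\varphi).
\]
Multiplying by $|F(\gamma)||\dot\gamma|$ and integrating gives $\mathcal I(\gamma)\ge0$.

Now return to the original $F$, and let $V(y)$ be the infimum of $\mathcal I$ over all Lipschitz paths from $0$ to $y$. Closing such a path with the segment from $y$ to $0$ shows that $V(y)$ is finite. Concatenation of paths gives \eqref{eq:pot}. Applying \eqref{eq:pot} to segments, in both directions, shows that $V$ is locally Lipschitz.
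\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: the Lyapunov function.} Put $L:=-NCA^{-1}$. Since $G(0)=-CA^{-1}B$, we have
\begin{equation}\label{eq:L}
F(Cx)=Lg(x),\qquad \Gamma(s)=L(sI-A)^{-1}B .
\end{equation}
Consider the quadratic form
\[
\Pi(\xi,w):=2(C\xi)^TL\xi-c\bigl(\tau|C\xi|^2+\tau^{-1}|L\xi|^2\bigr)+\nu\bigl(|w|^2-|C\xi|^2\bigr).
\]
By \eqref{eq:freq} and $\nu>0$, it satisfies the hypotheses of Lemma~\ref{lem:kyp}. Take $H$ and $\varepsilon$ from that lemma, take $V$ from Lemma~\ref{lem:pot}, and set
\[
U(x):=2V(Cx)+g(x)^THg(x).
\]
Along a solution, $u=-\Phi(y)$ and $\xi:=\dot x$ are locally Lipschitz in $t$. With $w:=\dot u$, we have $\dot\xi=A\xi+Bw$ and $|w|\le|\dot y|=|C\xi|$ for almost all $t$. By \eqref{eq:pot} and \eqref{eq:L},
\[
2\tfrac{d}{dt}V(y)\le2c\,|L\xi|\,|C\xi|-2(C\xi)^TL\xi\le-\Pi(\xi,w).
\]
Adding $\frac{d}{dt}\xi^TH\xi=2\xi^TH(A\xi+Bw)$ gives \eqref{eq:lyap}.

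\emph{Step 2: approach to the set of equilibria.} Let $x(t)$ be a bounded solution. Then $U(x(t))$ decreases to a finite limit $U_\infty$, and $\int_0^\infty|\dot x|^2dt<\infty$. Since $\dot x$ is Lipschitz on $[0,\infty)$, it follows that $\dot x\to0$. So the $\omega$-limit set $\Omega$ is a compact connected set of equilibria. On the compact connected set $K:=C\Omega$ we have $F=0$ and $2V=U_\infty$. An equilibrium is determined by its output, because it satisfies $x=A^{-1}B\Phi(Cx)$. It is thus enough to show that $K$ is a single point.

\emph{Step 3: convergence.} Suppose that $K$ is not a single point. We derive an inequality of {\L}ojasiewicz type near one of its points, and then use the length estimate of \citet{Loj}.

Fix $p\in K$, and let $e$ be a unit eigenvector of $S(p)$ for its largest eigenvalue. Since $\lambda_2(S(p))<0$, there are an open ball $\mathcal B$ centered at $p$ and $\eta>0$ such that $z^TS(y)z\le-2\eta|z|^2$ for all $y\in\mathcal B$ and all real $z\perp e$. By \eqref{eq:margin}, $z^TJ_F(y)z\le-\eta|z|^2$ for such $z$ and almost all $y\in\mathcal B$. Integrating along almost every segment in the direction $z$, and using the continuity of $F$, we get
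\begin{equation}\label{eq:slice}
|F(y)-F(y')|\ge\eta|y-y'|\quad\text{for }y,y'\in\mathcal B\text{ with }e^Ty=e^Ty' .
\end{equation}

A compact connected metric space with more than one point has, in every neighborhood of each of its points, a compact connected subset with more than one point \citep[Cor.~5.5]{Nadler}. Let $K_0\subset K\cap\mathcal B$ be such a subset. By \eqref{eq:slice}, the map $y\mapsto e^Ty$ is injective on $K_0$, so $e^TK_0$ is an interval of positive length. Choose $p_1\in K_0$ that is mapped to its interior. Choose $r>0$ so that the open ball $\mathcal B_1$ with center $p_1$ and radius $2r$ satisfies $\mathcal B_1\subset\mathcal B$ and $e^T\mathcal B_1\subset e^TK_0$.

For $y\in\mathcal B_1$, let $y'\in K_0$ satisfy $e^Ty'=e^Ty$. Let $\ell$ be a Lipschitz constant of $F$. Since $F(y')=0$, applying \eqref{eq:pot} to the segment from $y'$ to $y$ and then using \eqref{eq:slice} gives
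\[
V(y)-\tfrac12U_\infty=V(y)-V(y')\le\ell\,|y-y'|^2\le\ell\eta^{-2}|F(y)|^2 .
\]
Put $E(t):=U(x(t))-U_\infty$. By \eqref{eq:L}, there is a constant $\beta>0$ such that $E(t)\le\beta^2|\dot x(t)|^2$ whenever $y(t)\in\mathcal B_1$. Also $E(t)>0$ for all $t$, as otherwise \eqref{eq:lyap} would make the solution eventually constant. Hence
\[
\tfrac{d}{dt}\sqrt{E}\le-\frac{\varepsilon|\dot x|^2}{2\sqrt E}\le-\frac{\varepsilon}{2\beta}|\dot x|\quad\text{for almost all $t$ with }y(t)\in\mathcal B_1 .
\]
Since $E(t)\to0$ and $p_1\in K$, there is a time $t_0$ with $|y(t_0)-p_1|<r$ and $2\beta\|C\|\sqrt{E(t_0)}<\varepsilon r$. From time $t_0$ on, and as long as it stays in $\mathcal B_1$, the path $y$ has length less than $r$. So it never leaves $\mathcal B_1$, has finite length, and converges. This contradicts the assumption on $K$.
\end{proof}

\section{An application: the exact gain condition for a networked system}\label{sec:net}

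We now consider \eqref{eq:net}, with $W_1\in\R^{n\times m}$, $W_2\in\R^{q\times n}$, $v\in\R^n$ and $f:\R^q\to\R^m$. The map $f$ need not be diagonal, monotone or differentiable.

\begin{Theorem}\label{thm:net}
Fix $\alpha>0$, $W_1$, $W_2$ and $v$, and let $\sigma_j:=\sigma_j(W_2W_1)$. The following statements are equivalent.
\begin{enumerate}
\item[(a)] For every 1-Lipschitz $f$, every bounded solution of \eqref{eq:net} converges to an equilibrium.
\item[(b)] Either $\sigma_1\sigma_2<\alpha^2$ or $\sigma_1\le\alpha$.
\end{enumerate}
\end{Theorem}

\begin{Remark}
The second alternative in (b) adds only the case $\sigma_1=\sigma_2=\alpha$. Condition \eqref{eq:old} implies the first alternative, because $\sigma_1\sigma_2\le\|W_2^{(2)}\|\,\|W_1^{(2)}\|$ and this product is at most half the left side of \eqref{eq:old}. If $f$ is bounded, then all solutions are bounded.
\end{Remark}

\begin{proof}
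Rescale time so that $\alpha=1$. Append a zero row to $W_2$ if $q=1$, and put $W:=W_2W_1$. The variable $y:=W_2(x-v)$ satisfies
\begin{equation}\label{eq:red}
\dot y=-y+W\tilde f(y),\qquad \tilde f(y):=f(y+W_2v).
\end{equation}
Since $\dot x=-x+W_1\tilde f(y)+v$, the solution $x$ is bounded if and only if $y$ is bounded, and converges if and only if $y$ converges.

\emph{Sufficiency when $\sigma_1\sigma_2<1$.} Choose $\mu_1\ge\mu_2>0$ with $\mu_j\ge\sigma_j$ and $\mu_1\mu_2<1$. Equation \eqref{eq:red} is a Lurie system with $\Phi=-\tilde f$ and $G(s)=W/(1+s)$. Define $M$ and $c$ by \eqref{eq:M}. Then $c\le\sqrt{\mu_1\mu_2}<1$, and $N=M^{-1}$ gives $\Gamma=M^{-1}G$. The relation $(M-\mu_1I)(M-\mu_2I)=0$, familiar from the Kantorovich inequality, can be written as
\begin{equation}\label{eq:kant}
c\,\Bigl(\frac{M^2}{\mu_1\mu_2}+I\Bigr)=2M .
\end{equation}
With $\tau:=(\mu_1\mu_2)^{-1/2}$, it gives $c(\tau I+\tau^{-1}M^{-2})=2\sqrt{\mu_1\mu_2}\,M^{-1}$. So the left side of \eqref{eq:freq} equals
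\[
G^*\Bigl(2\bigl(1-\sqrt{\mu_1\mu_2}\bigr)M^{-1}-\nu I\Bigr)G+\nu I .
\]
This is positive definite for small $\nu>0$, and Corollary~\ref{cor:abs} applies.

\emph{Sufficiency when $\sigma_1\le1$.} This case is classical, and we include the argument for completeness. From \eqref{eq:red}, $|\ddot y+\dot y|\le|\dot y|$, that is, $\frac{d}{dt}|\dot y|^2\le-|\ddot y|^2$. So $\ddot y$ is square integrable, and $y(t+T)-y(t)-T\dot y(t)\to0$ for every fixed $T$. If $y$ is bounded, taking $T$ large shows that $\dot y\to0$. Thus every limit point of $y$ is an equilibrium. The distance from $y(t)$ to an equilibrium is non-increasing, so $y$ converges.

\emph{Necessity.} Suppose that $\sigma_1>1$ and $\sigma_1\sigma_2\ge1$. Let the columns of $Y\in\R^{q\times2}$ and $Z\in\R^{m\times2}$ be the two leading left and right singular vectors of $W$. For any 1-Lipschitz $\phi:\R^2\to\R^2$, the map
\[
\tilde f(y):=Z\diag\bigl(1,(\sigma_1\sigma_2)^{-1}\bigr)\phi(Y^Ty)
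\]
is 1-Lipschitz. For this choice, \eqref{eq:red} has the solutions $y=Yz$, where
\begin{equation}\label{eq:plane}
\dot z=-z+\Sigma\phi(z),\qquad\Sigma:=\diag(\sigma_1,\sigma_1^{-1}).
\end{equation}
They all arise from solutions of \eqref{eq:net}, since the range of $Y$ lies in that of $W_2$.

Let $R$ be a rotation through an angle with cosine $2/(\sigma_1+\sigma_1^{-1})$. Then $\Sigma R$ has trace $2$, determinant $1$ and norm $\sigma_1>1$. So $J_0:=\Sigma R-I$ satisfies $J_0^2=0$ and $J_0\ne0$. Such a matrix has zero trace and is not skew-symmetric. Hence there is a unit vector $b$ with $k:=b^TJ_0b>0$. Fix $0<\delta<4k/(1+k)^2$, so that $\delta<1$, and define
\[
\phi(z):=R\bigl(z-\delta\dz(b^Tz)\,b\bigr),\qquad \dz(p):=\operatorname{sign}(p)\max\{|p|-1,0\}.
\]
The Jacobian of $\phi$ is $R$ or $R(I-\delta bb^T)$, so $\phi$ is 1-Lipschitz. The rows $b^T$ and $b^TJ_0$ are linearly independent, since otherwise $k$ would be an eigenvalue of $J_0$. In the coordinates $p:=b^Tz$ and $r:=b^TJ_0z$, system \eqref{eq:plane} becomes
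\[
\dot p=r-\delta(1+k)\dz(p),\qquad\dot r=-\delta k\dz(p).
\]

Start at $(p,r)=(0,1)$. In the strip $|p|\le1$, the variable $p$ moves with constant velocity $r$. For $p\ge1$, the variable $P:=p-1$ satisfies
\[
\ddot P+\delta(1+k)\dot P+\delta kP=0 .
\]
By the choice of $\delta$, this oscillator is underdamped. So a solution that leaves the strip with velocity $r$ returns after a fixed time with velocity $-\varrho r$, where $\varrho\in(0,1)$ is a constant. The size of the excursion is proportional to $|r|$. The same happens for $p\le-1$. The solution is therefore bounded, and $p$ takes both values $1$ and $-1$ at arbitrarily large times. Thus (a) fails.
\end{proof}

\begin{Remark}
Let $\sigma_1>\alpha$ and $W=W_2W_1$. Then (b) holds if and only if no matrix $-\alpha I+W\Delta$, with $\Delta$ real and $\|\Delta\|\le1$, has two eigenvalues, counted with multiplicity, in the closed right half-plane. One direction holds because the product of two eigenvalues of $W\Delta$ has modulus at most $\|(W\Delta)^{(2)}\|\le\sigma_1\sigma_2$. The other follows from the matrix $J_0$ above. So linear feedbacks already decide whether all 1-Lipschitz feedbacks are non-oscillatory. This is a multistable analogue of Kalman's conjecture. It holds for \eqref{eq:net} in every dimension, whereas the original conjecture fails for general Lurie systems of order four \citep{Barabanov}.
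\end{Remark}

\begin{Remark}\label{rem:D}
For unequal decay rates, consider $\dot x=-Dx+Wf(x)$ with $D$ a positive diagonal matrix. Here $G(0)=D^{-1}W$ and $\Gamma=XG$, where $X:=M^{-1}D^{-1}$. So Corollary~\ref{cor:abs} applies whenever $c<1$ and $X+X^T\succ c(\tau I+\tau^{-1}X^TX)$ for some $\tau>0$. We claim only sufficiency in this case.
\end{Remark}

\subsection{Hopfield networks with asymmetric weights}

Let $n\ge2$, and consider
\begin{equation}\label{eq:hop}
\dot x=-\alpha x+Wf(x)+v,\qquad f(x)=[f_1(x_1)\;\cdots\;f_n(x_n)]^T,
\end{equation}
where $\alpha>0$ and every $f_j$ is bounded and 1-Lipschitz.

\begin{Corollary}\label{cor:hop}
If $\|(\Lambda W\Lambda^{-1})^{(2)}\|<\alpha^2$ for some positive diagonal matrix $\Lambda$, then every solution of \eqref{eq:hop} converges to an equilibrium. On the other hand, let $f_j=\tanh$ for all $j$, and let $v=0$. For any $s_1\ge\dots\ge s_n\ge0$ with $s_1s_2>\alpha^2$, there is a matrix $W$ with these singular values for which \eqref{eq:hop} has a non-constant periodic solution.
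\end{Corollary}

\begin{proof}
The variable $z=\Lambda x$ satisfies a network equation with weights $\Lambda W\Lambda^{-1}$ and with the bounded 1-Lipschitz activation $\Lambda f(\Lambda^{-1}z)$. Theorem~\ref{thm:net} gives the first claim.

For the second claim, it suffices to treat $n=2$ and then add the diagonal block $\diag(s_3,\dots,s_n)$. Let $W=\diag(s_1,s_2)R_\psi$, where $R_\psi$ is the rotation through $\psi$. The Jacobian at the origin has trace $(s_1+s_2)\cos\psi-2\alpha$. Since $s_1+s_2>2\alpha$, the trace has a simple zero $\psi_0\in(0,\pi/2)$. There the determinant is $s_1s_2-\alpha^2>0$. So a pair of non-real eigenvalues crosses the imaginary axis with nonzero speed. By Hopf's theorem \citep{MM}, such a crossing in a smooth planar family yields a non-constant periodic solution for some parameter value near $\psi_0$.
\end{proof}

\begin{Example}
Take $n=3$, $\alpha=1$, $v=0$ and $f_j=\tanh$. Let $W=4ee^T+K$, where $e$ is a unit vector and $K$ is any matrix with $\|K\|\le0.2$. Then $\sigma_1(W)\sigma_2(W)\le4.2\cdot0.2<1$, so every solution converges. The Jacobian at the origin has trace at least $0.4$. Hence the network is not $k$-contractive for any $k\in\{1,2,3\}$, in any norm. It has more than one equilibrium, since not all solutions can tend to the linearly unstable origin.
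\end{Example}

\subsection{Networks of second-order units}

Units with inertia, or with both a membrane and a synaptic time constant, lead after a rescaling of time to
\begin{equation}\label{eq:second}
\kappa\ddot y+\dot y+y=Wf(y),\qquad y\in\R^q,\quad q\ge2 .
\end{equation}
A cascade of two lags with time constants $T_1,T_2>0$ has $\kappa=T_1T_2/(T_1+T_2)^2\le1/4$. For these networks the frequency dependence in \eqref{eq:freq} matters.

\begin{Corollary}\label{cor:second}
Let $0<\kappa<\sqrt2-1$, and put $\rho:=\kappa^2/(1-2\kappa)\in(0,1)$. If
\begin{equation}\label{eq:secondcond}
\sigma_1(W)\sigma_2(W)<\frac{1-\rho}{1-\rho+\rho^2},
\end{equation}
then \eqref{eq:second} is non-oscillatory for every 1-Lipschitz $f$. In particular, for $\kappa\le1/4$ it suffices that $\sigma_1(W)\sigma_2(W)<56/57$. If $\sigma_1(W)\sigma_2(W)>1$, then \eqref{eq:second} has a non-constant periodic solution for some linear 1-Lipschitz $f$.
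\end{Corollary}

\begin{proof}
Choose $\mu_1\ge\mu_2>0$ with $\mu_j\ge\sigma_j(W)$ and with $\mu_1\mu_2$ below the bound in \eqref{eq:secondcond}. Here $G(s)=W/\chi(s)$, where $\chi(s):=1+s+\kappa s^2$. Define $M$ and $c<1$ by \eqref{eq:M}. Then $\Gamma=(1+\kappa s)M^{-1}G$, and $\Delta_0:=M^{-1}W$ has norm at most one. The left side of \eqref{eq:freq} equals
\begin{equation}\label{eq:split}
|\chi(i\omega)|^{-2}\Delta_0^TX(\omega)\Delta_0+\nu\,(I-\Delta_0^T\Delta_0),
\end{equation}
where
\[
X(\omega):=2M-c\tau M^2-c\tau^{-1}(1+\kappa^2\omega^2)I+\nu\bigl(|\chi(i\omega)|^2I-M^2\bigr).
\]
By the bound on $\mu_1\mu_2$, the equation $(\tau^2+\rho)\mu_1\mu_2=1-\rho$ has a solution $\tau>1-\rho$. Take this $\tau$, and take $\nu:=c\rho/\tau$. Since $|\chi(i\omega)|^2\ge1+(1-2\kappa)\omega^2$, identity \eqref{eq:kant} gives
\[
X(\omega)\succeq2M-\frac{c}{\tau}\bigl((\tau^2+\rho)M^2+(1-\rho)I\bigr)=2\Bigl(1-\frac{1-\rho}{\tau}\Bigr)M\succ0 .
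\]
The two terms in \eqref{eq:split} are thus positive semi-definite and have no common nonzero null vector. So Corollary~\ref{cor:abs} applies. The bound in \eqref{eq:secondcond} decreases with $\rho$, and $\kappa=1/4$ gives $\rho=1/8$ and the value $56/57$.

Now suppose that $\sigma_1\sigma_2>1$, where $\sigma_j=\sigma_j(W)$. Choose $\omega>0$ so small that $d:=|\chi(i\omega)|/\sqrt{\sigma_1\sigma_2}\le1$. Since $d(\sigma_1+\sigma_2)\ge2|\chi(i\omega)|$, there is an angle $\psi$ with $d(\sigma_1+\sigma_2)\cos\psi=2\operatorname{Re}\chi(i\omega)$. Then $d\diag(\sigma_1,\sigma_2)R_\psi$ has the eigenvalues $\chi(\pm i\omega)$. With $Y$ and $Z$ as in the proof of Theorem~\ref{thm:net}, the map $f(y)=d\,ZR_\psi Y^Ty$ gives a periodic solution of frequency $\omega$.
\end{proof}

\section{Conclusion}\label{sec:conc}

A vector field with a phase margin has an approximate potential. Applied to the static loop of a Lurie system, this gives a Popov-type convergence criterion that requires neither a gradient nonlinearity nor contraction of areas by the closed loop. For networks with a common decay rate and an arbitrary 1-Lipschitz nonlinearity, the criterion gives the exact threshold $\|W^{(2)}\|=\alpha^2$.

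Several questions remain open. We do not know the exact threshold for unequal decay rates, where Remark~\ref{rem:D} gives only a sufficient condition. We also do not know whether $56/57$ in Corollary~\ref{cor:second} can be replaced by $1$. Finally, Lemma~\ref{lem:pot} uses closed curves in an essential way, and our method says nothing about the condition $\|W^{(k)}\|<\alpha^k$ for $k\ge3$.

\end{document}
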